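# When Noise Weakens Implicit Bias: A Sign Reversal and a Freezing Transition for Noisy-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy-SGD, which adds Gaussian noise to stochastic gradients, is a proxy for differentially private training. On Diagonal Linear Networks, Sander, Sylvestre and Durmus (2024) showed that noise of level $\sigma$ has two competing effects. It shrinks the scale of the implicit regularizer from the initialization $\alpha$ to $\alpha e^{-2(1+\sigma^2)T}$, where $T$ is the step size times the integrated loss. It also tilts the regularizer at random. Their simulations suggest that the net effect is beneficial.

We compute the net effect in their continuous model, for sparse regression in high dimension from a small initialization, and find the opposite sign. The test error is governed by $\alpha e^{-2(1-\sigma^2)T}$, so the added noise undoes the implicit bias of SGD. This law holds until $8\sigma^2T$ reaches the logarithm of the dimension, where the freezing transition of the random energy model takes place. For signals whose nonzero entries have equal magnitude, we obtain the error exponent in closed form. Noise then helps only beyond an explicit threshold, and plain SGD with a larger step size always does better.

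## 1 Introduction

An overparametrized model can fit its training set in many ways, and the optimizer decides which fit is returned. Stochastic Gradient Descent (SGD) often chooses better than Gradient Descent (GD), an advantage attributed to the structure of its sampling noise (HaoChen et al., 2021; Pesme et al., 2021).

Private training with DP-SGD (Abadi et al., 2016) adds a second, Gaussian, source of noise. Sander et al. (2024) studied how the two sources interact in Noisy-SGD, the version of DP-SGD without clipping. For Diagonal Linear Networks (DLNs), they proved that the limit minimizes a sparsity-inducing potential whose scale is reduced by the Gaussian noise, plus a random linear term. The first effect favors sparse recovery and the second does not. They compared the two by simulation, with 40 samples in dimension 100, and concluded that noise amplifies the implicit bias.

We ask whether the reduced scale is the one that the test error depends on. The noise multiplies each squared weight by a log-normal factor with median $e^{-4\sigma^2T}$ and mean $e^{+4\sigma^2T}$. The scale of the potential records the median. The error, however, comes from many irrelevant coordinates acting together, and their sum follows the mean as long as there are enough of them. Our contributions are as follows.

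1. We determine the test error as a function of the loss integral. Below a critical noise level we obtain its exact leading constant, and $\sigma^2$ enters with the reversed sign. Above that level we obtain its exponent (Theorem 1).
2. We compute the loss integral at step sizes that do not vanish with the dimension or the initialization (Theorem 2).
3. We settle the trade-off in this regime. For every sparse signal and small enough step size, noise increases the error by a power of the dimension (Corollary 1). For signals of equal magnitudes, we give the phase diagram over the whole stable range (Corollary 2).

## 2 Background and Related Work

### 2.1 Noisy-SGD on DLNs

**Continuous model.** Let $X\in\mathbb R^{n\times d}$, $Y=X\beta^*$, $\bar X=X/\sqrt n$ and $H=\bar X^\top\bar X$. A DLN predicts with $\beta=w_+^2-w_-^2$. Its loss is $L=\frac14e^\top He$, where $e=\beta-\beta^*$. With step size $\gamma>0$ and noise level $\sigma\ge0$, Noisy-SGD is modeled by

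$$dw_\pm=\mp(He)\odot w_\pm\,dt\ \pm\ 2\sqrt{\gamma L}\;w_\pm\odot\big(\bar X^\top dB+\sigma\,d\tilde B\big),\qquad w_\pm(0)=\alpha\mathbf 1. \tag{1}$$

Here $B$ and $\tilde B$ are independent standard Brownian motions in $\mathbb R^n$ and $\mathbb R^d$, independent of $X$. This is the form analyzed in Appendix B of Sander et al. (2024). From now on, "Noisy-SGD" means (1), "SGD" means the case $\sigma=0$ introduced by Pesme et al. (2021), and "GD" means gradient flow.

**Implicit bias.** Define

$$T_t=\gamma\int_0^tL\,dt',\qquad \phi_\alpha(\beta)=\frac14\sum_i\Big[\beta_i\operatorname{arcsinh}\frac{\beta_i}{2\alpha^2}-\sqrt{\beta_i^2+4\alpha^4}\Big].$$

GD selects the interpolator that minimizes $\phi_\alpha$ (Woodworth et al., 2020). When $H$ has unit diagonal and $\gamma$ is small, Noisy-SGD selects the one that minimizes $\phi_{\alpha_\infty}(\beta)-\langle r_\infty,\beta\rangle$, where

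$$\alpha_\infty=\alpha\,e^{-2(1+\sigma^2)T_\infty} \tag{2}$$

and $r_\infty$ is a stochastic integral against $\tilde B$ (Sander et al., 2024). That work bounds the effect of the tilt from above in terms of $\|r_\infty\|$, which does not determine the sign of the net effect.

### 2.2 Related Work

**Stochastic training of DLNs.** Pesme et al. (2021) prove convergence of SGD for step sizes of order $1/(\|H\|\,\|\beta^*\|_1\log(1/\alpha))$ and bound its loss integral. Under a further condition, they show that $\alpha_\infty/\alpha$ decays as a power of $\alpha$. We reuse their Lyapunov function, and Theorem 2 identifies this power in our setting. Even et al. (2023) treat discrete SGD, and García Malaxechebarría et al. (2026) derive a high-dimensional limit for streaming SGD. Neither considers added noise. HaoChen et al. (2021) show that constant additive Gaussian noise does not produce a sparse bias. The noise in (1) is instead multiplicative and vanishes with the loss.

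**Recovery error.** Matt and Stöger (2025) give tight rates in $\alpha$ for the error of GD on a fixed design. Our upper bound in Appendix B.3 is a null-space argument of the same family. Nishiyama and Imaizumi (2025) analyze GD by dynamical mean-field theory. These works concern the untilted potential.

**Sums of random exponentials.** A sum of $d$ log-normal variables follows its mean up to a critical variance, and beyond it is carried by its largest terms. This is the freezing transition of the random energy model (Derrida, 1981; Ben Arous et al., 2005). Lemma 1 is a time-uniform version of this classical fact. We are not aware of an earlier connection between this transition and the implicit bias of Noisy-SGD.

## 3 Test Error of Noisy-SGD

**Notations.** The columns of $X$ are $X_1,\dots,X_d$, and $\|\cdot\|$ is the Euclidean norm. The test error is $\|\beta-\beta^*\|^2$. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. We write

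$$\ell=\log d,\qquad v=1+\sigma^2,\qquad s=\gamma\|\beta^*\|_1,\qquad \rho=vs.$$

### 3.1 Setting

The following assumptions hold throughout.

- **Design.** The columns are independent, with $\|X_i\|=\sqrt n$, $\mathbb E X_iX_i^\top=I_n$ and $\mathbb Ee^{\langle X_i,u\rangle}\le e^{\|u\|^2/2}$ for all $u$. Random sign features and column-normalized Gaussian features both qualify.
- **Sample size.** $(\log d)^5\le n\le d^{o(1)}$.
- **Signal.** The support $S$ of $\beta^*$ has fixed size $k\ge1$, and the nonzero values are fixed.
- **Initialization and noise.** $\alpha=d^{-a}$ for a fixed $a>1$, and $\sigma$ is fixed.

The coordinates of $\int_0^t\sqrt{\gamma L}\,d\tilde B$ are orthogonal local martingales with common bracket $T_t$. By Knight's theorem (Revuz and Yor, 1999, Chapter V), this integral equals $W(T_t)$ for a standard $d$-dimensional Brownian motion $W$, on an enlarged probability space if needed. The theorem applies conditionally on $X$, so $W$ is independent of $X$. For $\tau\ge0$, put

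$$A(\tau)=\alpha^2e^{-4v\tau},\qquad g(\tau)=4\sigma W(\tau),\qquad q(\tau)=8\sigma^2\tau/\ell .$$

Let $\hat\beta(\tau)$ minimize the strictly convex, superlinear function $4\phi_{\sqrt{A(\tau)}}(\beta)-\langle g(\tau),\beta\rangle$ over interpolators. Equivalently, it is the unique $\beta$ such that

$$X\beta=Y,\qquad \beta=2A(\tau)\sinh\big(g(\tau)+X^\top\lambda\big)\ \text{ for some }\lambda\in\mathbb R^n. \tag{3}$$

We use the characterization of Sander et al. (2024) in the following form.

**Proposition 1.** *For any $\gamma>0$, almost surely on $\{T_\infty<\infty\}$, the solution of (1) is global and $\beta_t\to\beta_\infty=\hat\beta(T_\infty)$.*

*Proof.* See Appendix A. ∎

### 3.2 Sign Reversal and Freezing

Define

$$F(q)=\begin{cases}1+q,& q\le1,\\ 2\sqrt q,& q\ge1.\end{cases}$$

**Theorem 1.** *Fix $K>0$ and $\varepsilon\in(0,\frac12)$. Let the step size be arbitrary, and set $q=q(T_\infty)$. Outside an event of vanishing probability, the following hold whenever $T_\infty\le K\ell$.*

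*(i) If $q\le1-\varepsilon$, then*

$$\boxed{\ \|\beta_\infty-\beta^*\|=(1+o(1))\,\frac{2\sqrt k\,d}{n}\,\alpha_{\rm eff}^2\,\log\frac1{\alpha_\infty^2},\qquad \alpha_{\rm eff}=\alpha\,e^{-2(1-\sigma^2)T_\infty}.\ }$$

*(ii) For every value of $q$,*

$$\boxed{\ \|\beta_\infty-\beta^*\|=\alpha_\infty^2\,d^{\,F(q)+o(1)}.\ }$$

*Proof.* Since $T_\infty$ depends on both $W$ and $X$, we estimate $\hat\beta(\tau)$ simultaneously for all $\tau\le K\ell$ and then apply Proposition 1. The estimates are proved in Appendix B. ∎

The case $\tau=0$ of these estimates gives the error of GD. Hence, apart from the logarithm, (i) is the formula for GD with $\alpha$ replaced by $\alpha_{\rm eff}$. Compared with (2), the sign of $\sigma^2$ is reversed. In this phase the added noise cancels the benefit of SGD at $\sigma=1$, and for $\sigma>1$ it acts as a larger initialization.

### 3.3 The Loss Integral

We call $\beta^*$ *flat* if its nonzero entries have equal magnitude. We call $(\gamma,\sigma)$ *stable* if $\rho<1$. This is the condition for the Lyapunov function (7) below to have negative drift near the sparse solution.

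**Theorem 2.** *Let $\gamma>0$ be fixed.*

*(i) If $\beta^*$ is flat and $\rho<1$, then in probability*

$$\frac{T_\infty}{\log(1/\alpha)}\longrightarrow\frac{s}{2(2-\rho)},\qquad\text{and so}\qquad \alpha_\infty=\alpha^{\frac2{2-\rho}+o(1)}.$$

*(ii) For every $\beta^*$ and $\varepsilon>0$ there is $\rho_0\in(0,1)$ such that, if $\rho\le\rho_0$, then w.h.p.*

$$(1-\varepsilon)\frac s4\le\frac{T_\infty}{\log(1/\alpha)}\le(1+\varepsilon)\frac s4 .$$

*In both cases Noisy-SGD converges w.h.p.*

*Proof.* We use $T_t$ as a clock. The weights outside the support stay small, while the logarithms of the $k$ signal weights follow a perturbed $k$-dimensional diffusion. We compute the time this diffusion needs to approach $\beta^*$, and show that the clock advances by a bounded amount afterwards. See Appendix C. ∎

### 3.4 Resolving the Trade-off

**Corollary 1.** *Fix any $\beta^*$, $\sigma>0$ and $\varepsilon>0$. For every sufficiently small fixed $\gamma$, w.h.p.*

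$$\alpha^{-(2-\varepsilon)s\sigma^2}\ \le\ \frac{\text{test error of Noisy-SGD}}{\text{test error of SGD}}\ \le\ \alpha^{-(2+\varepsilon)s\sigma^2}.$$

*Proof.* Let $T^\sigma$ and $T^0$ be the values of $T_\infty$ in the two runs. By Theorem 2(ii), for small $\gamma$ both equal $\frac s4\log(1/\alpha)$ up to an arbitrarily small relative error, and $q\le\frac23$. By Theorem 1(i), the logarithm of the ratio is $8T^0-8(1-\sigma^2)T^\sigma+O(1)$. ∎

**Corollary 2.** *If $\beta^*$ is flat, $\gamma$ is fixed and $\rho<1$, then w.h.p. $\|\beta_\infty-\beta^*\|=d^{-\chi+o(1)}$, where*

$$\boxed{\ \chi=\frac{4a}{2-\rho}-F(q),\qquad q=\frac{4as\sigma^2}{2-\rho}.\ } \tag{4}$$

*Comparing exponents within the stable range gives the following.*

1. *Noisy-SGD is worse than SGD at the same step size when $0<q<q_c$, and better when $q>q_c$, where*
$$q_c=(2-s)\big(\sqrt{2-s}+\sqrt{1-s}\big)^2.$$
*The loss in $\chi$ is at most $1-s$, with equality at $q=(2-s)^2$.*
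2. *Some stable noise level improves on SGD if and only if $a>q_c/(4(1-s))$. In particular, if $a\le(11+5\sqrt5)/8\approx2.77$, every stable pair with $\sigma>0$ is worse than SGD at the same step size.*
3. *For $\sigma>0$, Noisy-SGD is always worse than SGD with step size $(1+\sigma^2)\gamma$.*
4. *If the intensity $\gamma\sigma^2$ of the added noise is held fixed, $\chi$ is strictly increasing in $\gamma$.*

*Proof.* Formula (4) follows from Theorems 1(ii) and 2(i).

For item 1, note that $4a/(2-\rho)=(4a+q)/(2-s)$. The loss in $\chi$ relative to $\sigma=0$ is therefore $F(q)-1-q/(2-s)$. This function is concave, vanishes at $0$ and $q_c$, and attains its maximum $1-s$ at $(2-s)^2$.

For item 2, $q$ covers $[0,4a(1-s))$ as $\sigma$ covers the stable range. With $1-s=\sinh^2t$, the threshold on $a$ equals $(e^t\coth t)^2/4$. Its minimum is attained at $\sinh2t=2$ and equals $(11+5\sqrt5)/8$.

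For item 3, the two runs have the same $\rho$, and $F(q)>F(0)$.

For item 4, write $\chi=D-F(s\sigma^2D)$ with $D=4a/(2-s-s\sigma^2)$. At fixed $s\sigma^2<1$, $D$ increases with $s$, and $F'\le1$. ∎

## 4 Numerical Illustration

The table evaluates (4) at $s=0.2$, where the stable range is $\sigma^2<4$ and $q_c=9$. Larger values are better. The entries come from the formula; we ran no simulations.

| $\chi$ | GD | SGD | $\sigma^2=0.25$ | $\sigma^2=1$ | $\sigma^2=1.5$ | $\sigma^2=3$ | $\sigma^2=3.75$ |
|---|---|---|---|---|---|---|---|
| $\alpha=d^{-2}$ | 3.00 | 3.44 | 3.34 | 3.00 | 2.80 | 2.67 | 2.84 |
| $\alpha=d^{-4}$ | 7.00 | 7.89 | 7.69 | 7.17 | 7.09 | 7.68 | 8.48 |

Along each row, $\alpha_\infty$ decreases from left to right. In the first row Noisy-SGD nevertheless never matches SGD, and it falls behind GD for $\sigma>1$. In the second row it overtakes SGD only near the end of the stable range.

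## 5 Conclusion

The scale of the implicit regularizer does not determine how well Noisy-SGD generalizes. In high dimension and before freezing, the random tilt contributes to the logarithm of the error twice as much as the extra shrinkage, and with the opposite sign. After freezing, that contribution grows only like a square root, so the shrinkage can eventually win if the initialization is small enough.

## 6 Discussion

**Scope.** Our results concern the continuous model, with $n=d^{o(1)}$ and $\alpha\ll1/d$. They are consistent with the theorems of Sander et al. (2024). The simulations in that work use discrete updates with $d/n=2.5$, which lies outside our regime. We do not treat $n$ proportional to $d$, and Theorem 2 does not cover $\rho\ge1$.

**Private training.** Model (1) has vanishing noise and offers no privacy guarantee. It does separate two claims about private training. A smaller batch corresponds to a larger effective $\gamma$ (Pesme et al., 2021), so item 4 of Corollary 2 shows that the small-batch advantage persists at a fixed intensity of added noise. This agrees with the ImageNet observations of Sander et al. (2024). The stronger claim, that the noise improves the solution, fails throughout the range $0<q<q_c$.

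# Supplementary Materials

Constants $c,C>0$ may depend on all fixed parameters, but not on $d$. By changing the signs of some columns and of the matching coordinates of $\tilde B$, and exchanging the matching $w_{\pm,j}$, we may assume $b_j:=\beta_j^*>0$ for $j\in S$.

For $i\ne j$, the design assumption gives $\mathbb P(|H_{ij}|>t)\le2e^{-nt^2/2}$. Hence w.h.p.

$$\mu:=\max_{i\ne j}|H_{ij}|\le\sqrt{6\ell/n}=o(1/\ell). \tag{5}$$

We repeatedly use Ville's inequality: a nonnegative continuous local supermartingale started at $m_0$ ever reaches the level $t$ with probability at most $m_0/t$.

## A Proof of Proposition 1

The coefficients of (1) are locally Lipschitz, so there is a unique solution up to an explosion time $\zeta$. We read $T_\infty$ as $T_\zeta$ until we know that $\zeta=\infty$.

Let $N_t=\int_0^t\sqrt{\gamma L}\,(\bar X^\top dB+\sigma d\tilde B)$, whose bracket is $(H+\sigma^2I)T_t$. Itô's formula gives

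$$d\log w_\pm^2=\mp2He\,dt-4v\,dT\pm4\,dN,\qquad dw_\pm^2=w_\pm^2\odot\big(\mp2He\,dt+4v\,dT\pm4\,dN\big). \tag{6}$$

Thus $w_{+,i}w_{-,i}=A(T_t)$ and $\log(w_+/w_-)-g(T_t)\in\operatorname{range}X^\top$. In other words, $\beta_t$ satisfies the second condition of (3) with $\tau=T_t$.

Define

$$x_j=\log\frac{w_{+,j}^2}{b_j}\quad(j\in S),\qquad m=\|w_{+,S^c}\|^2+\|w_-\|^2,\qquad V=m+\sum_{j\in S}b_j(e^{x_j}-1-x_j)\ge0.$$

Since $2e^\top He\,dt=(8/\gamma)\,dT$, equation (6) yields

$$dV=\Big[-\frac8\gamma+4v\big(\|w\|^2+\|\beta^*\|_1\big)\Big]dT+4\langle e,dN\rangle. \tag{7}$$

We have $\|w\|^2\le2V+2\|\beta^*\|_1$. So for large $C$, the process $(1+V)e^{-CT}$ is a nonnegative local supermartingale, and its paths are almost surely bounded. On $\{T_\infty<\infty\}$ the weights are therefore bounded, and $\zeta=\infty$.

On bounded sets of weights, (6) shows that the drift of $L$ and the rate of its bracket are bounded by a multiple of $L$. Since $\int L\,dt<\infty$, the process $L$ converges, and its limit must be $0$. Every limit point of $\beta_t$ then satisfies (3) with $\tau=T_\infty$. Uniqueness in (3) concludes the proof. ∎

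## B Proof of Theorem 1

Throughout this section $\tau\in[0,K\ell]$, so $q=q(\tau)$ is bounded and $g_i(\tau)\sim\mathcal N(0,2q\ell)$. All $o(1)$ terms are uniform in $\tau$.

Let $\tau'$ be the largest multiple of $d^{-3}$ not exceeding $\tau$. The reflection principle and a union bound give, w.h.p.,

$$\|g(\tau)-g(\tau')\|_\infty\le1/d\qquad\text{for all }\tau. \tag{8}$$

### B.1 Two Concentration Lemmas

Let $Z(\tau)=\sum_{i\notin S}\cosh g_i(\tau)$.

**Lemma 1.** *W.h.p. the following hold for all $\tau$.*

*(a) $\max_{j\in S}|g_j|=o(\ell)$, $\ \max_{i\notin S}e^{|g_i|}\le d^{2\sqrt q+o(1)}$, and $Z\le d^{F(q)+o(1)}$.*

*(b) If $q\le1-\varepsilon$, then $Z=(1+o(1))\,d^{1+q}$.*

*(c) If $q(\tau')>0$, the set $I(\tau')=\{i\notin S:\ g_i(\tau')\ge2\sqrt{(1-\varepsilon)q(\tau')}\,\ell\}$ has at least $d^{\varepsilon/2}$ elements.*

*Proof.* The case $\sigma=0$ is immediate, so let $\sigma>0$.

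(a) The first bound holds because $S$ has fixed size and $\sup_\tau|g_j|$ is of order $\sqrt\ell$.

For fixed $r>0$, the process $d^{-r^2q}\sum_{i\notin S}\cosh(rg_i)$ is a nonnegative martingale in $\tau$, started at $d-k$. By Ville's inequality it stays below $d\ell$ w.h.p. Therefore

$$\Big(\sum_{i\notin S}e^{r|g_i|}\Big)^{1/r}\le(2\ell)^{1/r}d^{1/r+rq}.$$

The left side dominates $\max_{i\notin S}e^{|g_i|}$, and it dominates $Z$ if $r\le1$. The infimum of $1/r+rq$ is $2\sqrt q$ over $r>0$, and $F(q)$ over $r\le1$. As $q$ is bounded, finitely many values of $r$ approximate both infima uniformly, to any given accuracy.

(b) The process $Zd^{-q}/(d-k)$ is a martingale with mean one. The von Bahr–Esseen (1965) inequality states that $\mathbb E|\sum\xi_i|^r\le2\sum\mathbb E|\xi_i|^r$ for independent centered $\xi_i$ and $1\le r\le2$. Apply it at the time when $q=1-\varepsilon$, with $r=1+\varepsilon$. Since $\mathbb E\cosh^rg_i\le\mathbb E\cosh(rg_i)=d^{r^2q}$,

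$$\mathbb E\Big|\frac{Zd^{-q}}{d-k}-1\Big|^r\le C\,d^{(r-1)(rq-1)}=C\,d^{-\varepsilon^3}.$$

Doob's maximal inequality extends the conclusion to all earlier times at once.

(c) The size of $I(\tau')$ is binomial with mean $(d-k)\,\mathbb P\big(\mathcal N(0,1)\ge\sqrt{2(1-\varepsilon)\ell}\big)=d^{\varepsilon+o(1)}$. Apply Chernoff's bound and a union bound over the grid. ∎

**Lemma 2.** *Fix $c\in(0,1)$. Let $\mathcal P$ be a family of at most $d^4$ vectors in $\mathbb R^{S^c}$, independent of $X$, each with $\|p\|_1\le1$ and $\|p\|_\infty\le d^{-c}$. W.h.p., for all $p\in\mathcal P$, all unit vectors $\nu\in\mathbb R^n$ and $r\in\{1,2,4\}$,*

$$\Big|\sum_ip_i\big(\langle X_i,\nu\rangle^r-\mathbb E\langle X_i,\nu\rangle^r\big)\Big|\le d^{-c/4}.$$

*Proof.* The entries of $X_i^{\otimes r}$ are bounded by $n^2$, and $\|p\|^2\le d^{-c}$. By Hoeffding's inequality, an entry of $\sum_ip_i(X_i^{\otimes r}-\mathbb EX_i^{\otimes r})$ exceeds $n^2d^{-c/2}\ell$ in absolute value with probability at most $2e^{-\ell^2/2}$. There are at most $3n^4d^4$ entries to control. So w.h.p. each of these tensors has Frobenius norm at most $n^4d^{-c/2}\ell\le d^{-c/4}$. ∎

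### B.2 Proof of Part (i)

We construct a solution of (3) directly, in the spirit of the primal–dual witness method (Wainwright, 2009). Suppose $q\le1-\varepsilon$, and set

$$p_i=\frac{\cosh g_i}{Z},\qquad\tilde p_i=\frac{\sinh g_i}{Z},\qquad M=2AZ,\qquad\Lambda=\log\frac1A .$$

Then $2a\ell\le\Lambda\le C\ell$. By Lemma 1,

$$\|p\|_\infty\le d^{-(1-\sqrt q)^2+o(1)}\le d^{-\varepsilon^2/5},\qquad M=(2+o(1))\,d\,\alpha^2e^{-4(1-\sigma^2)\tau}\le3d^{-1/2}. \tag{9}$$

The last inequality uses $e^{4\sigma^2\tau}=d^{q/2}\le\sqrt d$ and $a>1$.

**Linearizing outside the support.** Apply Lemma 2 to the vectors $p(\tau')$ and $\tilde p(\tau')$ at the grid points where $\|p\|_\infty\le d^{-\varepsilon^2/5}$. This family depends only on $W$. By (8), passing from $\tau'$ to $\tau$ changes each vector by $O(1/d)$ in $\ell_1$ norm, and hence each weighted moment by $O(n^2/d)$. The columns are centered, isotropic and sub-Gaussian. So for some $c>0$, w.h.p. and for all such $\tau$,

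$$\Big\|\sum_i\tilde p_iX_i\Big\|\le d^{-c},\qquad\Big\|\sum_ip_iX_iX_i^\top-I\Big\|_{\rm op}\le d^{-c},\qquad\sup_{\|\nu\|=1}\sum_ip_i\langle X_i,\nu\rangle^4\le C. \tag{10}$$

Define the continuous map $E$ by

$$\sum_{i\notin S}2A\sinh\big(g_i+\langle X_i,\lambda\rangle\big)X_i=M\big(\lambda+E(\lambda)\big).$$

For $|z|\le1$ we have $|\sinh(g+z)-\sinh g-z\cosh g|\le z^2\cosh g$. Combining this with (10) and the Cauchy–Schwarz inequality gives

$$\|E(\lambda)\|\le d^{-c}(1+\|\lambda\|)+C\|\lambda\|^2\qquad\text{if }\max_{i\notin S}|\langle X_i,\lambda\rangle|\le1. \tag{11}$$

**A fixed point.** Consider the compact convex set

$$\mathcal K=\Big\{(\lambda,h)\in\mathbb R^n\times\mathbb R^S:\ \|\lambda\|\le2\Lambda\sqrt{k/n},\ \ \max_{i\notin S}|\langle X_i,\lambda\rangle|\le1,\ \ |h_j|\le b_j/2\Big\}.$$

On $\mathcal K$, inequality (11) and $n\ge\ell^5$ give $\sqrt n\,\|E(\lambda)\|=o(1)$. Lemma 1(a) gives

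$$u(h):=\operatorname{arcsinh}\frac{b+h}{2A}-g_S=\Lambda\,(\mathbf 1+o(1)).$$

Let $G=X_S^\top X_S$, which equals $n(I+o(1))$ by (5). Let $P$ be the orthogonal projection onto $(\operatorname{range}X_S)^\perp$. Define a continuous map on $\mathcal K$ by

$$\lambda'=X_SG^{-1}u(h)-PE(\lambda),\qquad h'=-MG^{-1}\big(u(h)+X_S^\top E(\lambda)\big).$$

Its values satisfy

$$\|\lambda'\|\le(1+o(1))\Lambda\sqrt{k/n},\qquad\max_{i\notin S}|\langle X_i,\lambda'\rangle|\le C\mu\Lambda+\sqrt n\,\|E(\lambda)\|=o(1),$$

$$h'=-\frac{M\Lambda}{n}(\mathbf 1+o(1)). \tag{12}$$

By (9), $h'=o(1)$, so the map sends $\mathcal K$ into itself. Brouwer's theorem provides a fixed point $(\lambda,h)$. At this point $X_S^\top\lambda=u(h)$ and $X_Sh=-M(\lambda+E(\lambda))$.

Set $\beta=2A\sinh(g+X^\top\lambda)$. The first identity says that $\beta_S=b+h$, and the second then says that $X\beta=Y$. By uniqueness in (3), $\beta=\hat\beta(\tau)$.

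**The error.** For $i\notin S$ we have $|\beta_i|\le3Mp_i$. Hence $\|\beta_{S^c}\|\le3M\|p\|_\infty^{1/2}=o(M/n)$. With (12), this gives

$$\|\hat\beta(\tau)-\beta^*\|=(1+o(1))\sqrt k\,M\Lambda/n .$$

Substituting (9) proves (i). ∎

### B.3 Proof of Part (ii)

**Upper bound.** Let $e=\hat\beta(\tau)-\beta^*$ and $\theta=\operatorname{arcsinh}(\hat\beta/2A)$. By (3), $He=0$ and $\langle e,\theta-g\rangle=0$. The first identity gives $|e_j|\le\mu\|e\|_1$ for every $j$.

For $i\notin S$, let $\omega_i=A\exp|g_i|$. Since $|e_i|\le A\exp|\theta_i|$ and $e_i$ has the sign of $\theta_i$,

$$e_i(\theta_i-g_i)\ge|e_i|\log\frac{|e_i|}{\omega_i}\ge|e_i|-\omega_i .$$

For $j\in S$, monotonicity of $\operatorname{arcsinh}$ gives

$$e_j(\theta_j-g_j)\ge e_j\Big(\operatorname{arcsinh}\frac{b_j}{2A}-g_j\Big)\ge-C\ell\,|e_j| .$$

Summing over all coordinates yields $\|e\|_1\le\sum_{i\notin S}\omega_i+(C\ell+1)k\mu\|e\|_1$. By (5) and Lemma 1(a),

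$$\|e\|\le\|e\|_1\le(2+o(1))AZ\le A\,d^{F(q)+o(1)}.$$

**Lower bound.** If $q\le1-\varepsilon$, the lower bound follows from (i), because $n=d^{o(1)}$.

Suppose $q>1-\varepsilon$. Apply Lemma 2 to the uniform weights on the sets $I(\tau')$ of Lemma 1(c). We claim that for every $\lambda$, some $i\in I(\tau')$ has $\langle X_i,\lambda\rangle\ge0$. Otherwise, with $\nu=\lambda/\|\lambda\|$ and averages taken over $I(\tau')$,

$$1-o(1)\le\operatorname{avg}\langle X_i,\nu\rangle^2\le\sqrt n\,\operatorname{avg}|\langle X_i,\nu\rangle|=\sqrt n\,\big|\operatorname{avg}\langle X_i,\nu\rangle\big|=o(1),$$

which is impossible. Applying the claim to the vector $\lambda$ of (3), and using (8), we find an index $i\notin S$ with

$$\|e\|\ge\hat\beta_i\ge2A\sinh g_i(\tau)\ge A\,d^{2\sqrt{(1-\varepsilon)q}-o(1)}\ge A\,d^{F(q)-C\varepsilon-o(1)}.$$

Here $C$ does not depend on $\varepsilon$. Since $\varepsilon$ is arbitrary and $A(T_\infty)=\alpha_\infty^2$, this proves (ii). ∎

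## C Proof of Theorem 2

We condition on a design satisfying (5), and keep the notation $x,m,V,N$ of Appendix A. In both parts of the theorem $\rho<1$.

### C.1 Reduction to the Support

Fix $\delta\in(0,1)$ and $K=2a$. Stop the process when $\|x\|\le\delta$, or $m\ge1/\ell$, or $T_t=K\ell$, whichever happens first. Let $\vartheta$ be the value of $T_t$ at that moment.

Put $f_j=b_j(\exp x_j-1)$ on $S$ and $f_i=0$ elsewhere. Before the stop, $\|f\|\ge c_\delta>0$ and $\|e-f\|_1\le m\le1/\ell$. Hence, with deterministic error terms,

$$\|He-f\|_\infty\le o(1)\|f\|,\qquad e^\top He=(1+o(1))\|f\|^2. \tag{13}$$

In particular $L$ is bounded below before the stop. If the stop never occurred, we would have $T_\infty\le K\ell$ and Proposition 1 would force $L\to0$. So it occurs at a finite time, and we may use $\tau=T_t\in[0,\vartheta]$ as a clock, with $dt=4\,d\tau/(\gamma\,e^\top He)$. By (6) and (13),

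$$dx_j=\Big[-\frac{8f_j}{\gamma\|f\|^2}-4v+o(1)\Big]d\tau+4\,dN_j .$$

Define the operator

$$\mathcal LU=-\sum_{j\in S}\Big(\frac{8f_j}{\gamma\|f\|^2}+4v\Big)\partial_jU+8v\,\Delta U .$$

Let $U$ be any fixed $C^2$ function with bounded first and second derivatives. In Itô's formula for $U(x)$, the martingale has bracket $O(\ell)$ on $[0,\vartheta]$, and the drift is $\mathcal LU+o(1)$. By Doob's inequality, w.h.p.,

$$U(x(\tau_2))-U(x(\tau_1))=\int_{\tau_1}^{\tau_2}\mathcal LU\,d\tau+o(\ell)\qquad\text{for all }\tau_1\le\tau_2\le\vartheta. \tag{14}$$

**Lemma 3.** *W.h.p. the stop is not caused by $m$.*

*Proof.* Let $Q=\|w_{+,S^c}\|_1+\|w_-\|_1$. By (1) and (13), in the clock $\tau$ each weight outside $S$ has drift $o(1)$ times its value. For $j\in S$, the drift of $w_{-,j}$ is

$$\Big(\frac{4f_j}{\gamma\|f\|^2}+o(1)\Big)w_{-,j}.$$

The first term in the bracket is bounded. When it is positive, $w_{+,j}>\sqrt{b_j}$, so $w_{-,j}=A/w_{+,j}\le\alpha^2/\sqrt{b_j}$.

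Thus the drift of $Q$ is at most $\eta_d(Q+\alpha)$ for a deterministic sequence $\eta_d\to0$. Ville's inequality applied to $(Q+\alpha)e^{-\eta_d\tau}$ shows that w.h.p. $Q\le3d\alpha\ell\,e^{\eta_dK\ell}=d^{1-a+o(1)}$ on $[0,\vartheta]$. Since $a>1$, we get $m\le Q^2<1/\ell$. ∎

**Lemma 4.** *There is a constant $C$, independent of $\delta$, with the following property. Given the past at the stop, on the event $\|x(\vartheta)\|\le\delta$, we have $T_\infty\le\vartheta+C$ with probability at least $1-C\delta^2-o(1)$.*

*Proof.* As $V\to0$, we have $\|w\|^2\to\|\beta^*\|_1$ uniformly in $d$. The bracket in (7) then tends to $-8(1-\rho)/\gamma<0$. Choose $V_1,c_1>0$ such that it is at most $-c_1$ whenever $V\le V_1$.

From the stop until $V$ reaches $V_1$, the process $V+c_1(T-\vartheta)$ is a nonnegative local supermartingale. It starts below $C\delta^2+1/\ell$. By Ville's inequality, with the stated probability it never reaches $V_1$. In that case $V$ never reaches $V_1$ either, and $T_\infty-\vartheta\le V_1/c_1$. ∎

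It now suffices to prove the estimates of Theorem 2 for $\vartheta$, for each fixed $\delta$. They imply $\vartheta<K\ell$, so by Lemma 3 the stop is w.h.p. caused by $\|x\|\le\delta$. Lemma 4 transfers the estimates to $T_\infty$, and we finally let $\delta\to0$.

### C.2 Proof of Part (i)

Here $b_j=b$ for all $j\in S$. As $\max_jx_j\to-\infty$, each $\mathcal Lx_j$ tends to

$$\kappa=\frac8s-4v=\frac{4(2-\rho)}s>0.$$

We must show that $\vartheta/\ell\to2a/\kappa$ in probability.

**Lemma 5.** *There is a $C^2$ function $U\ge0$, with bounded first and second derivatives, such that $\mathcal LU\le-1$ on $\{\|x\|\ge\delta\}$.*

*Proof.* We control the largest coordinate, then the spread of the coordinates, and then the remaining compact region.

*Step 1.* Let $h(x)=4\log\big(\frac1k\sum_je^{x_j/4}\big)$. Then $0\le\max_jx_j-h\le4\log k$, the gradient $\nabla h$ is a probability vector, and $0\le\Delta h\le\frac14$. Consequently

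$$\limsup_{h\to+\infty}\mathcal Lh\le-2v,\qquad\liminf_{h\to-\infty}\mathcal Lh\ge\kappa .$$

For $U_1=\sqrt{1+h^2}$ we have $\mathcal LU_1=(h/U_1)\mathcal Lh+8v\|\nabla h\|^2/U_1^3$. So there are $c_0,C_0,R_1>0$ such that $\mathcal LU_1\le-2c_0$ when $|h|\ge R_1$, and $\mathcal LU_1\le C_0$ when $\|x\|\ge\delta$.

*Step 2.* Let $y=x-\big(\frac1k\sum_jx_j\big)\mathbf 1$ and $U_2=\sqrt{R^2+\|y\|^2}$, with $R\ge\sqrt k$. Then

$$\mathcal LU_2\le-\frac{8\langle y,f\rangle}{\gamma\,U_2\|f\|^2}+\frac{8vk}R,\qquad\langle y,f\rangle=\frac bk\sum_{i<j}(x_i-x_j)(e^{x_i}-e^{x_j})\ge0 .$$

Suppose $|h|\le R_1$ and $\|y\|\ge R$. Then $\|f\|$ is bounded, $\max_jx_j\ge-R_1$, and $\max_jx_j-\min_jx_j\ge\|y\|/\sqrt k\ge1$. The extreme pair alone gives $\langle y,f\rangle\ge c\|y\|$, while $U_2\le\sqrt2\|y\|$. In this region, therefore, $\mathcal LU_2\le-c_2+8vk/R$, with $c_2>0$ independent of $R$. For $k=1$ the region is empty and any $c_2>0$ will do.

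Let $C_2=(C_0+2c_0)/c_2$, and choose $R$ so that $8vkC_2/R\le c_0$. Then $U_3=U_1+C_2U_2$ satisfies $\mathcal LU_3\le-c_0$ outside the compact set $\mathcal C=\{|h|\le R_1,\ \|y\|\le R\}$.

*Step 3.* We have $\langle\nabla U_3,\mathbf 1\rangle=h/U_1$. So $\nabla U_3=0$ forces $h=0$, then $y=0$, and thus $x=0$. On $\mathcal C_\delta=\mathcal C\cap\{\|x\|\ge\delta\}$, it follows that $\|\nabla U_3\|$ is bounded below and $\mathcal LU_3$ is bounded above. Now

$$\mathcal L\big(1-e^{-rU_3}\big)=re^{-rU_3}\big(\mathcal LU_3-8vr\|\nabla U_3\|^2\big).$$

For large $r$, this is negative outside $\mathcal C$ and at most a negative constant on $\mathcal C_\delta$. Take $U=U_3/c_0+C_3(1-e^{-rU_3})$ with $C_3$ large. ∎

**Conclusion of the proof.** Fix $\eta\in(0,\frac12)$. Choose $R_0>1$ such that $|\mathcal Lx_j-\kappa|\le\eta\kappa$ whenever $\max_jx_j\le-R_0$. Let $\tau_1=(1-2\eta)\,2a\ell/\kappa$, and recall that $x_j(0)=-2a\ell-\log b$.

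Apply (14) to the coordinate functions. Up to the earliest of $\tau_1$, $\vartheta$ and the time when $\max_jx_j$ reaches $-R_0$,

$$x_j\le-2a\ell+(1+\eta)(1-2\eta)\,2a\ell+o(\ell)\le-2a\eta\ell+o(\ell).$$

With Lemma 3, this shows that w.h.p. the earliest of the three is $\tau_1$. The matching lower bound on the drift gives $x_j(\tau_1)\ge-6a\eta\ell-o(\ell)$.

Now apply (14) on $[\tau_1,\vartheta]$ to the function of Lemma 5, which is Lipschitz and does not depend on $\eta$:

$$0\le\vartheta-\tau_1\le U(x(\tau_1))+o(\ell)\le C_\delta\,\eta\,\ell+o(\ell).$$

Since $\eta$ is arbitrary, $\vartheta/\ell\to2a/\kappa=as/(2(2-\rho))$. ∎

### C.3 Proof of Part (ii)

Fix $\eta\in(0,\frac14)$ and let $J=2k/\eta$.

**Large excursions take little time.** Choose a bounded $C^1$ function $\tilde\psi$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, is at least $J$ on $[2J,\infty)$, and satisfies $0\le\tilde\psi'\le1$. For $\tilde U=\sum_j\int_0^{x_j}\tilde\psi$,

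$$\mathcal L\tilde U\le-\frac8\gamma\,\frac{\sum_j\tilde\psi(x_j)f_j}{\|f\|^2}-4v\sum_j\tilde\psi(x_j)+8vk .$$

The first two terms are nonpositive. If $\max_jx_j\ge2J$, the second is at most $-4vJ$. If $1\le\max_jx_j\le2J$, the first is at most $-c/\gamma$, where $c$ depends only on $J$ and $\beta^*$. This is at most $-4vJ$ once $\rho_0$ is small enough, and the choice of $\rho_0$ does not involve $\delta$. Thus

$$\mathcal L\tilde U\le8vk-4vJ\,\mathbb 1\{\max_jx_j\ge1\}.$$

Since $\tilde U\ge0$ and $\tilde U(x(0))=0$, estimate (14) gives, w.h.p.,

$$\int_0^\vartheta\mathbb 1\{\max_jx_j\ge1\}\,d\tau\le\eta\,\vartheta+o(\ell). \tag{15}$$

**The hitting time.** Choose a $C^1$ function $\psi$ with $|\psi|,|\psi'|\le3$, such that $\psi(t)=e^t-1$ for $t\le1$ and $0\le\psi(t)\le e^t-1$ for $t\ge1$. Let $U=\frac\gamma8\sum_jb_j\int_0^{x_j}\psi\ge0$. Then

$$|\mathcal LU+\Theta|\le5\rho,\qquad\Theta:=\frac{\sum_jb_j\psi(x_j)f_j}{\|f\|^2}\in[0,1],$$

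and $\Theta=1$ when $\max_jx_j\le1$. Moreover $U(x(0))=\tau_0+O(1)$, where $\tau_0=as\ell/4=\frac s4\log(1/\alpha)$.

Take $\rho_0\le\eta/5$. By (14) and (15), w.h.p.,

$$\tau_0-(1+\eta)\vartheta-o(\ell)\ \le\ U(x(\vartheta))\ \le\ \tau_0-(1-2\eta)\vartheta+o(\ell).$$

As $U\ge0$, the right inequality gives $\vartheta\le\tau_0/(1-2\eta)+o(\ell)<K\ell$. By Lemma 3, the stop is then w.h.p. caused by $\|x\|\le\delta$, so $U(x(\vartheta))=O(1)$. The left inequality now gives $\vartheta\ge\tau_0/(1+\eta)-o(\ell)$. Choosing $\eta$ small in terms of $\varepsilon$ completes the proof. ∎
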